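# Selfish Beamforming in Large Rayleigh MIMO Networks: Approximate Equilibria Exist, but Few Rounds of Forward Training Cannot Reach Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each link of an ad-hoc MIMO network would like to meet its SINR target with the least power, without learning the channels to other receivers. The resulting generalized Nash game is well understood when the transmit beams are fixed. We study the full non-convex game, in which the beams are strategies too. The channels are i.i.d. Rayleigh, the path gains and powers are bounded, and the numbers of links and antennas grow proportionally. We first prove that approximate pure equilibria exist with high probability whenever an explicit deterministic power control problem is strictly feasible, and we compute their powers. We then prove that a protocol using only forward-link measurements cannot reach a sufficiently accurate equilibrium unless its number of rounds is linear in the number of antennas. Finally, we determine the order of the best power attainable with fewer rounds in symmetric networks with at least as many links as receive antennas. When these two numbers are equal and the target $\gamma$ is large, matched filtering needs power $\Theta(\gamma^2)$, the best few-round protocol needs $\Theta(\gamma^2/\log^4\gamma)$, and our equilibria need only $\Theta(\gamma)$.

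## I. Introduction

Dense wireless backhaul places many multi-antenna links in one band. A controller that knows every cross channel can steer the links around each other, but the number of these channels is quadratic in the number of links. It is therefore attractive to let each link choose its own power, transmit beam and receive filter from what its receiver observes.

Wang and Leshem [1] cast this problem as a non-convex generalized Nash game. For fixed transmit beams, they showed that a feasible game has a Generalized Nash Equilibrium (GNE) and that local updates converge. Their argument rests on monotonicity, which is lost when the beams move. For that case, their convergence guarantee needs cross-channel information. They also observed in simulations that a beam matched to the direct channel is nearly optimal.

Three questions remain. Does the full game have an equilibrium? Can the links find one without learning the cross channels? If not, how far can they improve on the matched filter? We answer these questions for approximate equilibria of large Rayleigh networks.

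### A. Related Works and Contribution

With fixed transmit beams, the least feasible power vector is the fixed point of a monotone map [2], [3]. Selfish transmit updates were studied in [4], [5]. Existence of an equilibrium is known when the strategies are covariance matrices, so that the game is convex [6], and when the users share a receiver [7]. Neither argument applies to single-stream links with separate receivers.

Bistritz and Leshem [8] showed that approximate best responses converge in random channel-selection games. The beamforming game turns out to behave differently. Large-system formulas are known when only the receivers [9] or only the transmitters [10] have arrays. Methods that send pilots on reciprocal reverse links [11] use information that the scheme of [1] does without, and our lower bounds do not cover them.

Let $N$, $K$ and $L$ be the numbers of links, transmit antennas and receive antennas. All results assume i.i.d. Rayleigh fading, proportional growth of $N,K,L$, a fixed power cap, and path gains and targets bounded above and below. Our contributions are the following.

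1. We prove that the full game has an $\varepsilon$-GNE for every fixed $\varepsilon>0$, provided an explicit deterministic problem is strictly feasible (Theorem 1). For $N\le L+1$ and a sufficient power cap, this equilibrium is within a constant factor of the centralized optimum.
2. We prove that, for small $\varepsilon$, reaching an $\varepsilon$-GNE takes $\Omega(K)$ rounds of forward measurements, even with unlimited computation and message exchange (Theorem 2). Since $K$ rounds reveal all channels, this order is tight.
3. For symmetric networks with $\lim N/L\ge1$ and large targets $\gamma$, we prove that few-round protocols can gain a factor of order $\log^2\gamma$ in SINR over the matched filter, and no more (Theorem 3). A new protocol attains this gain in $O(\log\gamma)$ rounds without inter-link messages.

Several ideas in the proofs come from elsewhere. Our first moment is a continuous version of the count of pure equilibria in random games [12]. Strengthening a second-moment bound by concentration goes back to Frieze [13]. Lemma 2(a) adapts the delocalization argument of [14] and is related to the noise sensitivity of top eigenvectors [15]. Conditioning on adaptive probes is standard in matrix-vector lower bounds [16], [17]. Building a vector from orthogonal increments is inspired by spin-glass algorithms [18], [19].

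Section II gives the model. Section III proves the three theorems, Section IV evaluates the formulas, and Section V concludes. Two random-matrix lemmas are proved in the appendices.

## II. Network Model and Problem Formulation

### A. Network Model

Call a matrix with $L$ rows *standard* if its entries are i.i.d. $\mathcal{CN}(0,1/L)$. The channel from transmitter $i$ to receiver $n$ is $\sqrt{g_{i,n}}H_{i,n}$, where the $H_{i,n}$ are independent standard $L\times K$ matrices. The noise variance is one and $g_{n,n}=1$. Link $n$ has an SINR target $\gamma_n$, a power $P_n\in[0,\overline P]$ and a unit beam $w_n\in\mathbb C^K$.

Throughout, $L\to\infty$ with $K/L\to\kappa$ and $N/L\to\alpha$, where $\kappa,\alpha\in(0,\infty)$. The cap $\overline P$ is fixed. The $g_{i,n}$ and $\gamma_n$ are deterministic and lie in a fixed compact subset of $(0,\infty)$.

Let $G_n=[H_{i,n}w_i]_{i\ne n}$ and $a_n=a_n(P)=(g_{i,n}P_i)_{i\ne n}$. Define
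$$R_n=I+G_n\,\mathrm{diag}(a_n)\,G_n^{H},\qquad M_n=H_{n,n}^HR_n^{-1}H_{n,n}.\tag{1}$$
The MMSE filter is the best receive filter, and it gives the SINR $P_n\,w_n^HM_nw_n$.

The letters $c,C$ denote positive constants independent of $L$. An event is *overwhelming* if its probability is at least $1-e^{-cL}$ for large $L$. We use two standard facts.

**(F1)** For an array with i.i.d. $\mathcal{CN}(0,1/L)$ entries and any measurable set $\mathcal A$, the Frobenius distance satisfies [20]
$$\Pr(\mathcal A)\,\Pr\big(\mathrm{dist}(\cdot,\mathcal A)\ge\varepsilon\big)\le e^{-\varepsilon^2L/2}.$$
Hence a $C$-Lipschitz function is overwhelmingly within any fixed $\varepsilon$ of its median. It suffices that the function be Lipschitz on an overwhelming event.

**(F2)** If $g$ is a standard column and $S$ is independent of it with $\|S\|\le C$, then $g^HSg-\mathrm{tr}S/L\to0$ in probability. Also $\|H_{n,n}\|\to1+\sqrt\kappa$.

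We also use that $Z\mapsto(I+ZZ^H)^{-1}$ is 1-Lipschitz in both the operator and the Frobenius norm. This follows by differentiation, because $\|Z^H(I+ZZ^H)^{-1}\|\le1/2$.

### B. Problem Formulation

As in [1], each link minimizes an increasing function of its own power subject to its target. Given the other links, the least power that link $n$ needs is $\gamma_n/\lambda_{\max}(M_n)$.

**Definition 1.** A profile $(P,w)$ is *feasible* if $P_nw_n^HM_nw_n\ge\gamma_n$ for all $n$. It is an *$\varepsilon$-GNE* if, in addition, $P_n\le(1+\varepsilon)\gamma_n/\lambda_{\max}(M_n)$ for all $n$.

For arbitrary channels, feasibility does not imply existence. Take three links with $K=L=2$ and targets below one. Let the direct channels and the cross channels $1\to2\to3\to1$ be the identity, and let the others vanish. The game is feasible, but an equilibrium would need three mutually orthogonal beams in $\mathbb C^2$.

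**Definition 2.** A *$T$-round forward protocol* knows all direct channels, path gains and targets, and may be randomized. A *probe* chooses a transmitter $i$ and a vector $x\in\mathbb C^K$, and returns $H_{i,n}x$ exactly for every $n\ne i$. The protocol makes at most $T$ probes per transmitter, in any adaptive order, and outputs $(P,w)$.

This class contains best-response beamforming and the local-information schemes of [1]. Each change of transmit beams costs one round. Power and receive-filter updates are free.

### C. Deterministic Description of One Receiver

For a vector $a$ of interference powers, let
$$\varphi_a(s)=s-1+\frac1L\sum_i\frac{a_is}{1+a_is},$$
and let $s_a$ be its positive root. It is known that $\mathrm{tr}R^{-1}/L-s_a\to0$ when $G$ is standard and $R$ is as in (1) [9]. Thus, if every link uses the *matched filter*, meaning the dominant right singular vector of its direct channel, then $w_n^HM_nw_n=(1+\sqrt\kappa)^2s_{a_n}+o(1)$.

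Define
$$\theta_i=\frac{a_is_a}{1+a_is_a},\qquad \frac1{D_a}=1-\frac1L\sum_i\theta_i^2=s_a+\frac1L\sum_i\theta_i(1-\theta_i),\tag{2}$$
$$\Lambda(a)=\min_{s>s_a}\;s\left(1+\frac{\kappa}{\varphi_a(s)}\right).\tag{3}$$
The function $\Lambda$ is continuous and nonincreasing. For bounded $a$ we have $c\le s_a\le\Lambda(a)\le(1+\sqrt\kappa)^2$. Moreover,
$$s_a\big(1+\sqrt{\kappa D_a}\big)^2\le\Lambda(a)\le2s_a(1+2\kappa D_a).\tag{4}$$
The lower bound follows from concavity, which gives $\varphi_a(s)\le(s/s_a-1)/D_a$. The upper bound follows from $\varphi_a(2s_a)\ge1/(2D_a)$. Since $D_a>1$ for $a\neq0$, $\Lambda(a)$ exceeds the matched-filter gain.

**Lemma 1.** Fix $B$. Let $H$ and $G$ be independent standard matrices with $K$ and $N-1$ columns, and let $a\in[0,B]^{N-1}$. Form $R,M$ as in (1), and put $Q=R-HH^H/\Lambda(a)$. There are $c_0,\eta_0>0$ such that, for fixed $\varepsilon>0$ and $\eta\in(0,\eta_0]$, the following hold overwhelmingly, uniformly in $a$.

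(a) $|\lambda_{\min}(Q)|\le\varepsilon$ and $|\lambda_{\max}(M)/\Lambda(a)-1|\le\varepsilon$.

(b) At least $c_0\eta^{3/2}L$ eigenvalues of $Q$ are at most $\eta$, and at least as many eigenvalues of $M$ are at least $(1-\eta)\Lambda(a)$.

The proof is in Appendix A.

## III. Equilibria of the Joint Game and the Cost of Finding Them

### A. Existence of Approximate Equilibria

By Lemma 1, one link can obtain the gain $\Lambda(a_n)$ by adapting to independent interferers. We show that all links can obtain it at once.

**Theorem 1 (Existence).** Consider the model of Section II-A and fix $\varepsilon>0$.

(a) For each deterministic $P\in[0,\overline P]^N$, overwhelmingly there are beams such that
$$\Lambda(a_n)-\varepsilon\le w_n^HM_nw_n\le\lambda_{\max}(M_n)\le\Lambda(a_n)+\varepsilon\quad\text{for all }n.$$

(b) Suppose that the deterministic inequalities
$$P_n\,\Lambda(a_n(P))\ge\gamma_n,\qquad n=1,\dots,N,\tag{5}$$
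have a solution with $\max_nP_n\le P'$, for a constant $P'<\overline P$. Then they have a least solution $P^*$, and overwhelmingly the game has an $\varepsilon$-GNE with $P^*\le P\le(1+\varepsilon)P^*$.

*Proof.* We weight each beam profile by the probability density that it reproduces itself under a randomized response. The total weight has mean one and second moment $e^{o(L)}$. Concentration then gives the result. Write $\Lambda_n=\Lambda(a_n)$, and assume $\varepsilon$ is small.

*Step 1: A randomized response.* Let $f_n:\mathbb R\to[\eta,1]$ equal $\eta$ below $\Lambda_n-2\varepsilon$, equal $1$ above $\Lambda_n-\varepsilon$, and be linear in between. The response of link $n$ is $y/\|y\|$, where $y=f_n(M_n)z$ and $z\sim\mathcal{CN}(0,I_K)$. Let $\pi_n(w_n\mid w_{-n})$ be its density relative to the uniform probability measure on the sphere.

Call link $n$ *good* if
$$\|H_{n,n}\|\le2+\sqrt\kappa,\qquad\lambda_{\max}(M_n)\le\Lambda_n+\varepsilon,\qquad w_n^HM_nw_n\ge\Lambda_n-3\varepsilon.$$
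For deterministic $w_{-n}$, the matrix $G_n$ is standard. By Lemma 1(b), at least $c_\varepsilon K$ eigenvalues of $M_n$ exceed $\Lambda_n-\varepsilon$. With probability $1-o(1)$, the response therefore has squared mass at most $2\eta^2/c_\varepsilon$ on eigenvalues below $\Lambda_n-2\varepsilon$. Fix $\eta$ small enough that the response makes the link good with probability $1-o(1)$.

*Step 2: First moment.* Put
$$Z=\int\prod_n\pi_n(w_n\mid w_{-n})\,dw,$$
and let $Z'$ be the same integral over profiles at which all links are good. The $n$-th factor depends only on the channels into receiver $n$, so the factors are independent. Each $H_{i,n}$ is invariant in law under right multiplication by a unitary matrix. Hence $E[\pi_n\mathbf 1\{n\text{ good}\}]$ does not depend on $w$. Integrating over $w_n$ shows that it equals the probability in Step 1. Thus
$$EZ'=(1-o(1))^N=e^{-o(L)}.\tag{6}$$

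*Step 3: Second moment.* For two profiles let $t_i=|w_i^Hw_i'|^2$. By the same invariance, and because the phases of the beams are irrelevant, $E[\pi_n(w_n\mid w_{-n})\pi_n(w_n'\mid w_{-n}')]$ is a function $F_n(t)$ of $t=(t_1,\dots,t_N)$. Let $\nu$ be the law of the squared overlap of two uniform unit vectors. Then
$$EZ^2=\int\prod_nF_n(t)\,\nu(dt_1)\cdots\nu(dt_N).$$

For fixed $t_{-n}$, the measure $F_n(t)\nu(dt_n)$ is a probability measure. It is the law of the squared overlap of the responses $y/\|y\|$ and $v$ of link $n$ to $w_{-n}$ and $w'_{-n}$, drawn independently given the channels. Write $y=y_1v+y_\perp$ with $y_\perp\perp v$, and let $\xi=\sqrt K\,y_1/\|y_\perp\|$. The phase of $\xi$ is uniform, and the squared overlap equals $|\xi|^2/(K+|\xi|^2)$. Let $h_n(\cdot\mid t_{-n})$ be the density of $\xi$ on $\mathbb C$. Then
$$EZ^2=\int_{\mathbb C^N}\prod_nh_n(\xi_n\mid t_{-n})\,d\xi,\qquad t_i=\frac{|\xi_i|^2}{K+|\xi_i|^2}.\tag{7}$$

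*Step 4: Uniform bounds on $h_n$.* Given the channels and $v$, the covariance of $y$ lies between $\eta^2I$ and $I$. Given also $y_\perp$, the variable $\xi$ is Gaussian with variance at least $\eta^2K/\|y_\perp\|^2$. Its density has gradient at most $C(\|y_\perp\|^2/K)^{3/2}$. Taking expectations shows that $h_n$ is $C$-Lipschitz.

By the Markov and Cauchy–Schwarz inequalities,
$$\Pr(|\xi|^2>x)\le E\,e^{(|y_1|^2-x\|y_\perp\|^2/K)/4}\le\sqrt2\left(1+\frac{\eta^2x}{2K}\right)^{-(K-1)/2}.$$
A $C$-Lipschitz probability density on $\mathbb C$ with value $h$ at a point has mass at least $ch^3$ within distance one of that point. So, for a constant $c_*\in(0,1]$ and all $t_{-n}$,
$$h_n(\xi\mid t_{-n})\le\bar h(\xi):=C\,(1+c_*|\xi|^2/K)^{-K/8}.\tag{8}$$

Since $\log(1+c_*|\xi|^2/K)\ge c_*t$, we have $\int\bar h(\xi)e^{c_*Kt/16}d\xi\le C$. The region $\sum_it_i>\sqrt L$ therefore contributes at most $C^Ne^{-c_*K\sqrt L/16}=o(1)$ to (7).

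*Step 5: Small overlaps.* Suppose $\sum_it_i\le\sqrt L$. Realize the two interference matrices at receiver $n$ as $G$ and $G'$, with columns
$$g_i'=\sqrt{t_i}\,g_i+\sqrt{1-t_i}\,g_i'',$$
where $G''$ is an independent standard matrix. The pair $(G,G'')$ realizes the case $t_{-n}=0$, and $E\|G'-G''\|_F^2\le2\sqrt L$.

On the event $\|H_{n,n}\|\le C$, the map $G\mapsto f_n(M)$ is $C$-Lipschitz in Frobenius norm. Using the same $z$ for $G'$ and $G''$ therefore gives responses whose distance tends to zero in probability. Given the channels, $y$ is independent of both responses and has covariance between $\eta^2I$ and $I$. So the two resulting values of $\xi$ differ by $o(1)$ in probability, uniformly in $n$ and $t$.

The densities are uniformly Lipschitz, so this coupling implies
$$\sup_\xi|h_n(\xi\mid t_{-n})-h_n(\xi\mid0)|\le\delta_L$$
for some $\delta_L\to0$. With (8), we get
$$h_n(\xi\mid t_{-n})\le h_n(\xi\mid0)+\min\{\delta_L,\bar h(\xi)\}.$$
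The right side does not depend on $t_{-n}$. Its integral is $1+o(1)$ by dominated convergence, since $\bar h$ decreases in $K$. Hence
$$EZ^2\le(1+o(1))^N+o(1)=e^{o(L)}.$$

*Step 6: Concentration.* Let $\mathcal A$ be the closed set of channel arrays for which some profile makes every link good. By (6) and Cauchy–Schwarz,
$$\Pr(\mathcal A)\ge(EZ')^2/EZ^2\ge e^{-o(L)}.$$
By (F1), the actual array is overwhelmingly within Frobenius distance $\varepsilon$ of an array in $\mathcal A$. Use the good profile of that array. Passing to the actual array changes every $H_{n,n}$ and $G_n$ by at most $\varepsilon$ in norm, and hence every $M_n$ by at most $C\varepsilon$. Here $C$ does not depend on $\varepsilon$, so rescaling $\varepsilon$ proves (a).

*Step 7: Power control.* The map $P\mapsto(\gamma_n/\Lambda(a_n(P)))_n$ is monotone and continuous. Its iterates from zero stay below every solution of (5). They converge to the least solution $P^*$, which satisfies (5) with equality.

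For $\lambda\in(1,2]$ we have $\varphi_{\lambda a}(s/\lambda)=\varphi_a(s)-(1-1/\lambda)s$. The minimizer in (3) is bounded above and away from zero, so
$$\Lambda(a)+c(\lambda-1)\le\lambda\Lambda(\lambda a)\le\lambda\Lambda(a).$$
Take $P=\lambda P^*$, with a constant $\lambda\in(1,1+\varepsilon/2]$ such that $\lambda P'\le\overline P$. Then
$$\gamma_n+c(\lambda-1)\le P_n\Lambda(a_n(P))\le\lambda\gamma_n.$$
Part (a), with a small enough tolerance, gives an $\varepsilon$-GNE. ∎

**Corollary 1.** Suppose $N\le L+1$ and $\overline P>\sup\gamma_n/\kappa$, the supremum being over all links and network sizes. Overwhelmingly there is an $\varepsilon$-GNE in which each link uses at most $(1+\varepsilon)(1+\kappa^{-1/2})^2$ times its power in any feasible profile.

*Proof.* Here $\varphi_a(s)\le s$, so $\Lambda\ge\kappa$ and $P_n=\gamma_n/\kappa$ solves (5). Every feasible profile has $P_n\ge\gamma_n/\|H_{n,n}\|^2$. Apply Theorem 1(b) with a smaller $\varepsilon$, together with (F1) and (F2). ∎

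### B. The Number of Rounds Needed to Reach an Equilibrium

A link cannot know its best beam until the interference is settled. The interference is not settled until the other links have probed most of their beams. The next lemma measures how poor a direction must be if it is chosen while part of the interference is unknown.

Let $a\in[1/B,B]^{N-1}$ and $r\in[0,1]^{N-1}$. Write $G=X+Y$, where $H,X,Y$ are independent. The $i$-th columns of $X$ and $Y$ are standard columns scaled by $\sqrt{1-r_i}$ and $\sqrt{r_i}$.

**Lemma 2.** There are $\varepsilon_1,c>0$, independent of $a$ and $r$, and an overwhelming event $\mathcal G$ determined by $(H,G)$, with the following properties. On $\mathcal G$,
$$\|H\|\le2+\sqrt\kappa,\qquad\|G\|\le C,\qquad|\lambda_{\max}(M)/\Lambda(a)-1|\le\varepsilon_1/2.$$
For every value of $(H,X)$ and every $m\in\mathbb C^K$, the conditional probability that $\mathcal G$ occurs and one of the following statements fails is at most $e^{-cL}$.

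(a) If $\sum_ir_i\ge N/5$ and $m\ne0$, then every unit $w$ with $|m^Hw|\ge\|m\|/2$ satisfies $w^HMw\le(1-\varepsilon_1)\Lambda(a)$.

(b) $\left(\frac1L\sum_i\theta_ir_i\right)m^HMm\le(2+\sqrt\kappa)^2\,s_a\|m\|^2$.

The proof is in Appendix B. We now transfer the lemma to adaptive protocols.

By Gram–Schmidt, and by adding probes, we may assume that transmitter $i$ makes exactly $T'=T+1\le K$ orthonormal probes $e_{i,1},\dots,e_{i,T'}$ whose span contains $w_i$. By unitary invariance, each answer $H_{i,n}e_{i,t}$ is a standard column independent of the past. We may therefore draw a table of independent standard columns $\chi_{i,t,n}$ in advance, and answer the $t$-th probe of transmitter $i$ with $(\chi_{i,t,n})_{n\neq i}$.

Number all probes in their order of execution. For beams $\tilde w_i$ in the probed spans, define two quantities:

- $r_i(k)$ is the squared norm of the part of $\tilde w_i$ not yet probed after step $k$.
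- $m_n(k',k)$ is the projection of $\tilde w_n$ on the probes of transmitter $n$ made in steps $k'+1,\dots,k$.

**Lemma 3.** For all $\beta,\delta\in(0,1)$ there is $c>0$ such that the following holds with probability $1-o(1)$ for any forward protocol with $T\le cK$. If the output is feasible, there is a profile $(\tilde P,\tilde w)$, with beams in the probed spans and matrices $\tilde M_n$, such that:

(i) $|\tilde P_n-P_n|\le\delta$ and $\|\tilde w_n-w_n\|\le\delta$ for all links, and $\|\tilde M_n-M_n\|\le\delta$ for all but $\beta N$ links.

(ii) For each pair $k'\le k$, all but $\beta N$ links satisfy $\mathcal G$ and both statements of Lemma 2, with $M=\tilde M_n$, $a=a_n(\tilde P)$, $r=(r_i(k))_{i\ne n}$ and $m=m_n(k',k)$.

*Proof.* Overwhelmingly all direct channels have bounded norm, so feasible powers lie in a fixed compact subset of $(0,\infty)$. Round each power to a $\zeta$-net of this set. Round the coefficient vector $b_i\in\mathbb C^{T'}$ of each beam to a $\zeta$-net of the unit sphere.

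For (ii), describe a step by its count vector, which lists how many probes each transmitter has made. Fix the rounded values and two count vectors. The table entries up to the later count vector give the matrices $X_n$, and the remaining entries give $Y_n$.

The former entries, the direct channels and the protocol's randomness determine whether the run passes through these count vectors. If it does, they also determine every $m_n$. If it does not, set $m_n=0$. Conditionally on this information, the $Y_n$ are independent and have the law required by Lemma 2.

The events $\mathcal G$ are independent across receivers, and the other failures in Lemma 2 are conditionally independent. So more than $\beta N/2$ links fail with probability at most $2^{N+1}e^{-c\beta NL/4}$. There are at most $(C/\zeta)^{N(2T'+1)}(T'+1)^{2N}$ choices of rounded values and count vectors. A union bound proves (ii) when $T/K$ is small in terms of $\beta$ and $\zeta$.

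For (i), let $G_n(b)$ have columns $\sum_tb_{i,t}\chi_{i,t,n}$, and consider the seminorm $\psi(b)=\sum_n\|G_n(b)\|$. For fixed $b$ with $\max_i\|b_i\|\le1$, it has mean $O(N)$ and is $\sqrt N$-Lipschitz in the table. Hence $\Pr(\psi(b)>CN)\le e^{-NL}$.

The product of unit balls has a $\frac12$-net with at most $5^{2NT'}$ points. It follows that $\psi(b)\le2CN\max_i\|b_i\|$ for all $b$, with probability $1-o(1)$. Thus $\|G_n-\tilde G_n\|\le C\zeta/\beta$ for all but $\beta N/2$ links. Together with the norm bounds in $\mathcal G$, this gives (i) for small $\zeta$. ∎

**Theorem 2 (Rounds to equilibrium).** In the model of Section II-A there are $\varepsilon_0,c>0$ with the following property. For any forward protocol with $T\le cK$ rounds, with probability $1-o(1)$, either the output is infeasible or at least half of the links satisfy
$$P_n>(1+\varepsilon_0)\,\gamma_n/\lambda_{\max}(M_n).$$
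In particular, the output is not an $\varepsilon_0$-GNE.

*Proof.* Apply Lemma 3 with $\beta=1/20$. The sum $\sum_ir_i(k)$ falls from $N$ to $0$ in steps of at most one. Choose $k$ at which it lies in $[N/4,N/4+1]$.

At most $N/3+2$ links have $r_n(k)>3/4$. For each other link, $m=m_n(0,k)$ satisfies $m^H\tilde w_n=\|m\|^2\ge\|m\|/2>0$. After removing the at most $2\beta N$ exceptional links of Lemma 3, at least $N/2$ links remain. Each of them has
$$\tilde w_n^H\tilde M_n\tilde w_n\le(1-\varepsilon_1)\Lambda(a_n(\tilde P)),\qquad\lambda_{\max}(\tilde M_n)\ge(1-\varepsilon_1/2)\Lambda(a_n(\tilde P)).$$
For small $\delta$, this gives $w_n^HM_nw_n\le(1-\varepsilon_1/4)\lambda_{\max}(M_n)$. Feasibility then yields the claim with $\varepsilon_0=\varepsilon_1/4$. ∎

**Remark 1.** With $K$ rounds a protocol learns every channel and can search exhaustively. Under the hypothesis of Theorem 1(b), finding an $\varepsilon$-GNE for fixed $\varepsilon\le\varepsilon_0$ therefore takes $\Theta(K)$ rounds.

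### C. The Best Power Attainable in Few Rounds

Now consider the *symmetric* network, with $g_{i,n}=1$ and $\gamma_n=\gamma$, and assume $\alpha\ge1$. Define
$$\Psi(x)=\frac{x}{1-\alpha x/(1+x)},$$
with $\Psi(x)=\infty$ when the denominator is not positive. At a finite common power $p=\Psi(x)$, the quantities of Section II-C converge to
$$\theta=\frac x{1+x},\qquad s=1-\alpha\theta=\frac xp,\qquad D=\frac1{1-\alpha\theta^2}\in\left[\frac{1+x}2,\,1+x\right].\tag{9}$$
The range of $D$ follows from $1/D=s+(1-s)(1-\theta)$ and $s\le1-\theta$.

The matched filter thus needs the common power $\Psi(\gamma/(1+\sqrt\kappa)^2)$. By (4) and (9), the common power $\Psi(\sqrt{2\gamma/\kappa})$, when finite, solves (5) for large $L$. Few-round protocols lie between these two, much closer to the first.

The protocol below builds each beam gradually. Each increment is adapted to the interference created by the earlier increments of all links.

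**Algorithm 1 (Gradual commitment).** Fix a common power $p=\Psi(x)$ and a unit vector $v\in\mathbb C^L$. Let $J=\lfloor\log_2D\rfloor$. Put $q_j=1-2^{-j}$ for $0\le j\le J$, and $q_{J+1}=1$. Starting from zero beams, every link does the following for $j=0,\dots,J$.

1. Let $X_j$ be the matrix $G_n$ produced by the current partial beams. The receiver computes $u_j=E[(I+pGG^H)^{-1}v\mid X_j]$, where $G=X_j+\sqrt{1-q_j}\,G'$ and $G'$ is an independent standard matrix.
2. It forms $e_j$ by normalizing the component of $H_{n,n}^Hu_j$ orthogonal to $e_0,\dots,e_{j-1}$. If that component vanishes, it takes any unit vector orthogonal to them. It feeds $e_j$ back to its own transmitter.
3. The transmitter adds $\sqrt{q_{j+1}-q_j}\,e_j$ to its beam.

By unitary invariance, $u_j$ depends on $X_j$ only through $X_jX_j^H$. So each receiver needs only its direct channel and its interference covariance, as in [1].

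**Theorem 3 (Optimal few-round power).** Consider the symmetric network with $\alpha\ge1$. There are $c_1,c_2,\gamma_0>0$, depending only on $\kappa$, such that the following hold for each fixed $\gamma\ge\gamma_0$.

(a) If $p=\Psi(c_2\gamma/\log^2\gamma)\le\overline P$, then Algorithm 1 at power $p$ uses $O(\log\gamma)$ rounds and is overwhelmingly feasible.

(b) There is $c>0$, depending also on $\alpha,\gamma,\overline P$, such that the output of any forward protocol with $T\le cK$ is, with probability $1-o(1)$, either infeasible or satisfies
$$\frac1N\sum_nP_n\ge\Psi(c_1\gamma/\log^2\gamma).$$
The protocol may choose unequal powers adaptively.

*Proof of (a).* Fix a link and drop its index. All increments are orthonormal and their weights are deterministic. So the final $G$ is a fixed combination of independent standard matrices, all independent of $H$. Hence $(u_j)$ is the martingale of conditional expectations of $u=R^{-1}v$.

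We first compute $E\|u_j\|^2$. Let $R_1,R_2$ be two copies of $R$ that are independent given $X_j$. Their columns have correlation $q=q_j$. By unitary invariance, $E\|u_j\|^2=Eb$, where $b=\mathrm{tr}(R_1^{-1}R_2^{-1})/L$. With $g_i$ the columns that form $R_1$,
$$\mathrm{tr}R_2^{-1}=\mathrm{tr}(R_1^{-1}R_2^{-1})+p\sum_ig_i^HR_1^{-1}R_2^{-1}g_i.$$
Remove column $i$ from both inverses by the Sherman–Morrison formula and apply (F2). This gives
$$g_i^HR_1^{-1}R_2^{-1}g_i=\frac1{1+ps}\left(b-\frac{p\,(qb)(qs)}{1+ps}\right)+o(1).$$
Therefore $s=b+\alpha pb(1-\theta q^2)/(1+ps)+o(1)$. Using (9),
$$E\|u_j\|^2\to b(q_j),\qquad b(q):=\frac{s^2}{1-\alpha\theta^2q^2}.$$

Let $d_0=u_0$ and $d_j=u_j-u_{j-1}$. The vectors $u,u_0,\dots,u_J$ are bounded Lipschitz functions of the Gaussian matrices, so their inner products concentrate. Overwhelmingly, up to any fixed error:

- the $d_j$ are orthogonal and $u^Hd_j=\|d_j\|^2$;
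- $\|d_0\|^2=s^2$, and $\|d_j\|^2=b(q_j)-b(q_{j-1})$ for $j\ge1$;
- $u^HRu=v^HR^{-1}v=s$.

For large $\gamma$ we have $D\ge2$, so $\alpha\theta^2\ge1/2$. Also $1-\alpha\theta^2q^2\le1/D+2(1-q)$. Hence, for $1\le j\le J$,
$$b(q_j)-b(q_{j-1})\ge\frac{s^2\cdot\frac12\cdot2^{-j-1}}{(3\cdot2^{-j})(5\cdot2^{-j})}=\frac{s^22^j}{60}.$$

The matrix $H$ is independent of these finitely many vectors, so $H^H$ multiplies their inner products by $\kappa$, up to any fixed error. Thus $u^HHe_j$ is arbitrarily close to $\sqrt\kappa\|d_j\|$. Use $u$ as the receive filter, and note that $q_{j+1}-q_j\ge2^{-j-1}$. Up to any fixed error, the SINR is at least
$$\frac{p\,|u^HHw|^2}{u^HRu}\ge\frac{p\kappa}{s}\left(\frac{Js}{\sqrt{120}}\right)^2=\frac{\kappa xJ^2}{120}.$$
By (9), $J\ge\log_2x-2$. The bound exceeds $2\gamma$ for $x=c_2\gamma/\log^2\gamma$ when $c_2$ and $\gamma_0$ are large. A union bound covers all links.

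*Proof of (b).* In this part $C$ depends only on $\kappa$. Put $J=\lceil\log_2\gamma\rceil$. Apply Lemma 3 with $\beta=1/(\gamma(J+1))$ and a small $\delta$. Let $s,\theta_n,D$ be the quantities of Section II-C for the full vector $\tilde P$, and put $x_n=\tilde P_ns$. Deleting one entry of $\tilde P$ changes these quantities by $o(1)$. We claim that a feasible output satisfies
$$\frac1N\sum_n\frac1{1+x_n}\le\frac{CJ^2}\gamma.\tag{10}$$

The quantity $W(k)=\frac1L\sum_i\theta_ir_i(k)$ falls from $1-s$ to zero in steps of at most $1/L$. Let $k_0=0$. For $1\le j\le J$, let $k_j$ be the last step with $W\ge2^{-j}$, or zero if there is none. Let $k_{J+1}$ be the final step, and put $m_{n,j}=m_n(k_{j-1},k_j)$. Then $\tilde w_n=\sum_{j=1}^{J+1}m_{n,j}$ and
$$\frac1L\sum_n\theta_n\|m_{n,j}\|^2\le W(k_{j-1})\le3\cdot2^{-j}.\tag{11}$$

Discard the links that are exceptional in Lemma 3(i), or in Lemma 3(ii) for one of the pairs $(k_{j-1},k_j)$ with $j\le J$. At most $N/\gamma$ links are discarded, which is harmless in (10). By feasibility, (4) and Lemma 2(b), each remaining link satisfies
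$$\tilde P_n\tilde w_n^H\tilde M_n\tilde w_n\ge\frac\gamma2,\qquad\|\tilde M_n\|\le CsD,\qquad m_{n,j}^H\tilde M_nm_{n,j}\le Cs2^j\|m_{n,j}\|^2\quad(j\le J).\tag{12}$$

Suppose first that $D\le2^J$. Then the last inequality of (12) also holds for $j=J+1$. By Cauchy–Schwarz,
$$\frac\gamma2\le Cx_n(J+1)\sum_{j=1}^{J+1}2^j\|m_{n,j}\|^2.$$
Divide by $1+x_n$, sum over $n$, and use (11) and $\alpha\ge1$. This proves (10).

Suppose instead that $D>2^J\ge\gamma$. The first two inequalities of (12) give $1/(1+x_n)\le CD\theta_n/\gamma$. If $x_n\le1$, then $\theta_n\le2\theta_n(1-\theta_n)$. If $x_n>1$, then directly $1/(1+x_n)\le2\theta_n(1-\theta_n)$. By (2), $\frac1L\sum_n\theta_n(1-\theta_n)\le1/D$. So the left side of (10) is at most $C/\gamma+C/D$, and (10) holds again.

Write the right side of (10) as $1/(1+\hat x)$. For large $\gamma$ we have $\hat x\ge2c_1\gamma/\log^2\gamma$. By Jensen's inequality, the mean of the $x_n$ is at least $\hat x$. Also
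$$0<s=1-\frac1L\sum_n\theta_n\le1-\frac NL\cdot\frac{\hat x}{1+\hat x}\le1-\alpha\,\frac{\hat x/2}{1+\hat x/2}$$
for large $L$. The mean of $\tilde P_n=x_n/s$ is therefore at least $2\Psi(\hat x/2)$. Since $P_n\ge\tilde P_n/2$ for small $\delta$, part (b) follows. ∎

**Remark 2.** At $\alpha=1$ we have $\Psi(x)=x(1+x)$. With a large enough cap, the matched filter, the best few-round protocol and the equilibrium of Theorem 1 then need powers of order $\gamma^2$, $\gamma^2/\log^4\gamma$ and $\gamma$, respectively. In general, $\Psi(x)$ is finite exactly when $\alpha<1+1/x$. So the three support excess loads $\alpha-1$ of order $1/\gamma$, $\log^2\gamma/\gamma$ and at least $1/\sqrt\gamma$. In these statements $L\to\infty$ first.

## IV. Numerical Evaluation

The table evaluates the limiting formulas for the symmetric network with $\kappa=\alpha=1$. The entries are per-link powers computed from the formulas, without simulation. The interference-free power $\gamma/4$ is a lower bound for every scheme. By (3), the equilibrium power $p$ solves
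$$\gamma=\min_{y>0:\;y(1+y)>p}\left\{y+\frac{p}{1-p/(y(1+y))}\right\}.$$

| Target | No interference | Equilibrium of Theorem 1 | Matched filter | Saving at equilibrium |
|---|---|---|---|---|
| 10 dB | 2.5 | 4.6 | 8.75 | 2.8 dB |
| 20 dB | 25 | 68 | 650 | 9.8 dB |
| 30 dB | 250 | 830 | 62750 | 18.8 dB |

These numbers do not contradict the simulations of [1], which use clustered mmWave channels and interference that comes mainly from nearby stations. They show that the near-optimality observed there does not extend to fully loaded networks with rich scattering.

## V. Conclusion

In large Rayleigh networks, the joint power and beamforming game has approximate pure equilibria whenever its deterministic counterpart is strictly feasible. These equilibria can use far less power than matched filtering. Reaching one from forward measurements takes as many rounds, up to a constant, as learning all channels. With fewer rounds, in symmetric networks at or above full load, the best SINR gain over the matched filter has order $\log^2\gamma$, and gradual commitment attains it.

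Three questions remain open: whether exact equilibria exist with high probability, whether approximate ones can be computed in polynomial time from full channel knowledge, and how much reverse-link pilots help.

## Appendix A: Proof of Lemma 1

The statements about $M$ follow from those about $Q$. Indeed, $R\succeq I$, and the nonzero eigenvalues of $M$ are the nonzero generalized eigenvalues of the pair $(HH^H,R)$.

The ordered eigenvalues of $Q$ are Lipschitz where $\|H\|$ and $\|G\|$ are bounded. By (F1), it suffices to identify their limits in probability. By compactness, we may assume that the empirical law of $a$ converges to a law $\mu$ on $[0,B]$. Write $\varphi$ and $\Lambda$ for the corresponding limits.

We use two published results. First, by [21], the empirical spectral law of $Q$ converges to a law whose Stieltjes transform $s$ satisfies
$$z=z(s):=1-\frac1s+\alpha\int\frac{a\,\mu(da)}{1+as}-\frac\kappa{\Lambda-s}=\frac{\varphi(s)}s-\frac\kappa{\Lambda-s}.$$
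Second, by [22], the extreme eigenvalues of a fixed real linear combination of independent complex Wishart matrices, with proportional dimensions, converge to the extreme points of its limiting spectrum.

To apply the second result, round the $a_i$ to a fine grid. This changes $Q$ arbitrarily little in norm. Then delete the grid classes of vanishing proportion. This leaves the limit law unchanged and can only decrease $\lambda_{\min}$. Hence $\liminf\lambda_{\min}(Q)$ is at least the left edge of the limit law. The reverse inequality follows from convergence of the spectral law.

It remains to locate this edge. By (3), $z(s)\le0$ on $(0,\Lambda)$, with equality at the minimizer $s^*$. Moreover,
$$s^2z'(s)=1-\alpha\int\left(\frac{as}{1+as}\right)^2\mu(da)-\kappa\left(\frac s{\Lambda-s}\right)^2$$
is strictly decreasing. So $z$ increases from $-\infty$ to $0$ on $(0,s^*)$. Its inverse continues the Stieltjes transform analytically along $(-\infty,0)$, and the limit law has no mass there.

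The last display also gives $\Lambda-s^*\ge\sqrt\kappa\,s^*\ge c$ and $z''(s^*)\le-c$, uniformly in $\mu$. The function $z$ is analytic and bounded on a disc of fixed radius around $s^*$. Inverting it gives
$$s(z)=s^*-\sqrt{-2z/|z''(s^*)|}+O(|z|).$$
By Stieltjes inversion, the limit law has density at least $c\sqrt x$ on a fixed interval $(0,\eta_0)$. Its left edge is therefore zero, and it gives mass at least $2c_0\eta^{3/2}$ to $[0,\eta/2]$ for a suitable $c_0$. ∎

## Appendix B: Proof of Lemma 2

Fix $(H,X)$ and $m$. Let $v=Hm/\|Hm\|$, or any unit vector if $Hm=0$. Put $A=\mathrm{diag}(a)$, $G_\perp=(I-vv^H)G$ and $\rho=G^Hv$. Given $G_\perp$, the vector $\rho$ is Gaussian with covariance $\mathrm{diag}(r)/L$. Both parts use this independence. The event $\mathcal G$ consists of the bounds stated in the lemma and the conditions added below. None of them involves $m$.

*Part (b).* Let $\delta=\frac1L\sum_i\theta_ir_i$. The $i$-th diagonal entry of $(A^{-1}+G^HG)^{-1}$ equals $a_i/(1+a_ig_i^HR_{(i)}^{-1}g_i)$, where $R_{(i)}$ omits column $i$. By (F2), this entry is $\theta_i/s_a+o(1)$ in probability. By (F1), we may therefore include in $\mathcal G$ the condition
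$$\frac1L\sum_ir_i\big[(A^{-1}+G^HG)^{-1}\big]_{ii}\ge\frac\delta{s_a}-\frac12.$$

The Schur complement formula gives
$$\frac1{v^HR^{-1}v}=1+\rho^H\Omega\rho,\qquad\Omega=(A^{-1}+G_\perp^HG_\perp)^{-1}\succeq(A^{-1}+G^HG)^{-1}.$$
Given $G_\perp$, the variable $\|\Omega^{1/2}\rho\|$ is $\sqrt B$-Lipschitz in $\rho$. Its second moment is at least $\tau=\frac1L\sum_ir_i\Omega_{ii}$, and $\tau\le C$. So $\rho^H\Omega\rho\ge\tau-1/2$, except with probability $e^{-cL}$.

On $\mathcal G$ we then have $1/(v^HR^{-1}v)\ge\delta/s_a$. Since $m^HMm=\|Hm\|^2\,v^HR^{-1}v$, part (b) follows.

*Part (a).* Assume $\|m\|=1$ and $\sum_ir_i\ge N/5$. Let $\eta$ be a small constant, and put $\varepsilon_1=\eta^2$. The constants in (13)–(15) do not depend on $\eta$. Write $\Lambda=\Lambda(a)$.

Let $a_i'=a_i(1+r_i)$. At the minimizer $s^*$ of (3) for $a$, we have $\varphi_{a'}(s^*)\ge\varphi_a(s^*)+c$. Hence $\Lambda(a')\le(1-c)\Lambda$. Include in $\mathcal G$ the conclusions of Lemma 1 for both $a$ and $a'$, with parameters $\varepsilon_1/2$ and $\eta$. Let $R'$ be formed with $a'$. On $\mathcal G$, for small $\eta$,
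$$Q+G\,\mathrm{diag}(a_ir_i)\,G^H=R'-HH^H/\Lambda\succeq cI.\tag{13}$$

The compression $Q_\perp$ of $Q$ to $v^\perp$ depends only on $H$ and $G_\perp$. Let the columns of $U$ be its $d=\lceil c_0\eta^{3/2}L\rceil-1$ lowest eigenvectors. On $\mathcal G$, interlacing places their eigenvalues in $[-\eta,\eta]$. Given $G_\perp$, the vector
$$U^HQv=U^HG_\perp A\rho-U^HHH^Hv/\Lambda$$
is Gaussian with covariance $\frac1LU^HG_\perp\mathrm{diag}(a_i^2r_i)G_\perp^HU$.

By (13) and $a_i\ge1/B$, this covariance is at least $(c/L)I$ whenever $\mathcal G$ occurs. For any $G_\perp$ with this covariance bound, Anderson's inequality and the chi-square tail bound show that
$$\|U^HQv\|\ge c\sqrt{d/L}\ge c\,\eta^{3/4},\tag{14}$$
except with probability $e^{-d/8}$.

Now suppose that $\mathcal G$ and (14) hold, and that a unit vector $w$ has $|m^Hw|\ge1/2$ and $\ell:=w^HMw>(1-\eta^2)\Lambda$. Let $u=R^{-1}Hw$. Then $\|u\|\le C$ and
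$$u^HQu=\ell-\|Mw\|^2/\Lambda\le\ell(1-\ell/\Lambda)\le C\eta^2.$$
The matrices $Q+\eta^2I$ and $(1+\eta^2)\Lambda I-M$ are bounded and positive semidefinite. Their quadratic forms at $u$ and $w$, respectively, are at most $C\eta^2$. Hence $\|Qu\|\le C\eta$ and $\|Mw-\Lambda w\|\le C\eta$. The second bound gives
$$|m^HH^Hu|=|m^HMw|\ge\Lambda/2-C\eta,$$
so $|v^Hu|\ge c$.

Write $u=(v^Hu)v+u_\perp$. Then $U^HQu=(v^Hu)\,U^HQv+U^HQ_\perp u_\perp$, and the last term has norm at most $C\eta$. Therefore
$$\|U^HQv\|\le C\eta.\tag{15}$$
For small $\eta$, this contradicts (14). ∎
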